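\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Og}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\bm{\xi}}
\newcommand{\zv}{\bm{\zeta}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\Qm}{\bm{Q}}
\newcommand{\Tm}{\bm{T}}
\newcommand{\Vm}{\bm{V}}
\newcommand{\Gm}{\bm{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
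\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{Complete $\E(n)$-Equivariant Decision Surfaces of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the exactly $\E(n)$-equivariant hypersphere neuron of Melnyk, Felsberg and Daniilidis to neurons whose sum over any $N$ points determines these points up to congruence, and we find the least possible number of outputs for every $n\ge2$ and $N\ge2$.
The hypersphere neuron is the unique optimum for $N=2$.
In 3D, the optimal widths are $5$, $13$ and $21$ for $N=2,3,4$, and $(N+1)^2$ for $N\ge5$.
The lower bound holds for all measurable equivariant neurons.
The upper bound rests on a classification of the $N$-point clouds that share their harmonic moments of degree less than $N$.
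Our neurons act on uncentred single points.
Their representations have a closed form that contains no learnable parameter, so they can be stacked.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Most networks for point clouds remove translations before any learning takes place, by subtracting the centroid or by working with relative positions \citep{thomas,satorras}.
The alternative is to let translations act linearly on the features, as in conformal models \citep{dehaan}.
\citet{mfd} carried this out for spherical decision surfaces: they constructed a neuron with $n+2$ outputs and an explicit representation of $\E(n)$ under which it is exactly equivariant (Section~\ref{sec:hyperspheres}).
That representation depends on the learned sphere and is undefined when the sphere is centred at the origin, and the authors point out that the neuron cannot be stacked directly.
Moreover, its sum over a cloud retains only the number of points, their centroid and their mean squared distance from it.
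Our aim is an exactly equivariant neuron whose sum retains the whole geometry of the cloud, with as few outputs as possible.

The results are stated in Section~\ref{sec:results}. Our contributions are the following.

\smallskip
{\small\textbullet} For all $n,N\ge2$, we construct an equivariant neuron whose sum determines every $N$-point cloud up to congruence, and we prove that no narrower one exists. For $n\ge3$, we determine exactly which equivariant neurons have this property. This is our main result, Theorem~\ref{thm:main}. Its case $N=2$ gives the neuron of \citet{mfd}.

{\small\textbullet} We prove that, for $n,N\ge3$, two different $N$-point clouds with the same harmonic moments of degree less than $N$ lie on a common line or are affinely regular polygons on a common ellipse (Theorem~\ref{thm:collisions}).

{\small\textbullet} We put every equivariant neuron into a normal form with a parameter-free representation \eqref{eq:Q}, and we derive layers and universal invariant readouts for it (Theorem~\ref{thm:rep} and Section~\ref{sec:layers}).

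\smallskip
Section~\ref{sec:demo} works out the 3D case.

\section{Background}
\label{sec:background}
This section fixes the notation and reviews the earlier results that we use or improve. Throughout, $n\ge2$.

\subsection{Harmonic Polynomials}
Let $\cH_k$ be the space of real harmonic polynomials on $\R^n$ that are homogeneous of degree $k$.
The $\cH_k$ are irreducible, pairwise inequivalent real representations (irreps) of $\Og(n)$, and
\begin{equation}
\label{eq:fischer}
\R[\x]=\bigoplus_{j,k\ge0}\nm{\x}^{2j}\cH_k,\qquad
\eta_k:=\sum_{i=0}^k\dim\cH_i=\binom{n+k-1}{n-1}+\binom{n+k-2}{n-1};
\end{equation}
see \citet[Chapter~IV]{steinweiss}.
We call $\nm{\x}^{2j}\cH_k$ the \emph{block} $(j,k)$. Its degree is $2j+k$.
We have $\eta_k=2k+1$ in 2D and $\eta_k=(k+1)^2$ in 3D.

\subsection{Equivariant Neurons, Pooling and Completeness}
An element $g=(\Rb,\tv)$ of $\E(n)$ acts by $g\x=\Rb\x+\tv$.
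An \emph{equivariant neuron of width $m$} is a Lebesgue measurable map $F:\R^n\to\R^m$, not identically zero, for which there are matrices $\rho(g)$ with
\begin{equation}
\label{eq:equivariance}
F(g\x)=\rho(g)F(\x)\qquad\text{for all }g\in\E(n),\ \x\in\R^n.
\end{equation}
Nothing is assumed about how $F$ is computed. It may be a deep network.
Its decision surfaces are the zero sets of the linear combinations of its components.

An \emph{$N$-cloud} is a multiset $\cX=\{\x_1,\dots,\x_N\}$ in $\R^n$, and its \emph{pooled feature} is $F(\cX):=\sum_iF(\x_i)$, as in Deep Sets \citep{zaheer}.
The pooled feature is equivariant if and only if $F$ is, as one sees by letting all points coincide.
We call $F$ \emph{$N$-complete} if, for all $N$-clouds,
\begin{equation}
F(\cX)=F(\cY)\quad\Longrightarrow\quad \cY=g\cX\ \text{ for some }g\in\E(n).
\end{equation}

\subsection{$\E(n)$-Equivariant Hyperspheres}
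\label{sec:hyperspheres}
A spherical neuron with centre $\cv$ and radius $r$ computes $\frac12(r^2-\nm{\x-\cv}^2)$ \citep{perwass}.
\citet{melnyk24} arranged $n+1$ copies of one sphere on a regular simplex to obtain $\Og(n)$-equivariance, and \citet{mfd} appended a constant output to include translations.
For $\cv\ne\mathbf0$, their main result says that \eqref{eq:equivariance} holds for
\begin{equation}
\label{eq:mfd}
F_{\mathrm{hom}}(\x)=\Gm_{\cv}\begin{bmatrix}\x\\ r^2-\nm{\cv}^2-\nm{\x}^2\\1\end{bmatrix},\qquad
\rho(\Rb,\tv)=\Gm_{\cv}\begin{bmatrix}\Rb&\mathbf0&\tv\\-2\tv^\top\Rb&1&-\nm{\tv}^2\\ \mathbf0^\top&0&1\end{bmatrix}\Gm_{\cv}^{-1}.
\end{equation}
Here $\Gm_{\cv}$ is an invertible matrix depending on $\cv$. In their notation, it is $p\nm{\cv}\bm M_n^\top\Rb_O\operatorname{diag}(\mathbf I_n,\alpha,1)$.

\subsection{Earlier Results on Invariant Spaces and Pooled Features}
\label{sec:earlier}
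\paragraph{Invariant spaces}
Function spaces invariant under Euclidean motions were studied by \citet{platonov}.
The finite-dimensional ones, in the continuous case, are known to consist of polynomials; see \citet[Theorem~2.13]{almira} and the references there.
Proposition~\ref{prop:types} below belongs to this theory. We prove it in the form we need and claim no novelty for it.

\paragraph{Pooled features}
Without equivariance, $2nN+1$ pooled features determine an $N$-cloud \citep{amir}, and this is optimal up to a constant factor \citep{syed}.
The monomials of degree at most $N$ form an equivariant neuron of width $\binom{N+n}{n}$ that determines the cloud \citep{maron}.
By Newton's identities, the $\eta_N$ harmonic moments of degree at most $N$ already do so, while lower degrees miss the rotation of a regular $N$-gon; see, e.g., \citet{holograms}.
Symmetric clouds are also used to limit low-order features by \citet{cen}.
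A rotated polygon is congruent to the original, so this example does not obstruct completeness.
We know of no earlier criterion for the completeness of an equivariant neuron, and of no lower bound on its width beyond the linear one.

\paragraph{Complete architectures}
In 3D, \citet{hordan} prove that irreps of order $9N^2-9N+4$ make a version of MACE complete, and \citet{dym} obtain completeness by message passing with vector features.
Both use relative or centred positions and interactions between all pairs of points, and the first also restricts the readout.
They therefore address a different model from ours.

\section{Theoretical Results}
\label{sec:results}
We first list all equivariant neurons, then give their representations, and then decide which are complete.
Every statement is proved in Appendix~\ref{app}, in the order in which it appears here.

\subsection{Decomposition of an Arbitrary Equivariant Neuron into Irreps}
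A \emph{type} is a non-empty, strictly decreasing sequence of positive integers $\lambda=(\lambda_0>\dots>\lambda_{\ell-1})$.
Its blocks are the pairs $(j,k)$ with $0\le j<\ell$ and $0\le k<\lambda_j$.
We define its space, its \emph{order} $L$ and its \emph{degree} $D$ by
\begin{equation}
\cP_\lambda:=\bigoplus_{j<\ell}\ \bigoplus_{k<\lambda_j}\nm{\x}^{2j}\cH_k,\qquad
L:=\lambda_0-1,\qquad D:=\max_{j<\ell}\,(2j+\lambda_j-1).
\end{equation}
Thus $L$ is the highest irrep that occurs, $D$ is the highest polynomial degree, and $\dim\cP_\lambda=\sum_j\eta_{\lambda_j-1}$.

\begin{proposition}
\label{prop:types}
The non-zero, finite-dimensional, $\E(n)$-invariant spaces of measurable real functions on $\R^n$ are exactly the spaces $\cP_\lambda$.
\end{proposition}

By \eqref{eq:equivariance}, the components of an equivariant neuron span such a space.
Every equivariant neuron therefore has a type, an order and a degree, and its width is at least $\dim\cP_\lambda$.
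Two clouds have the same pooled feature exactly when every $f\in\cP_\lambda$ has the same sum over both.
The neuron \eqref{eq:mfd} has type $(2,1)$, with $L=1$ and $D=2$.

\subsection{$\E(n)$-Equivariance with a Parameter-Free Representation}
\label{sec:rep}
We use the duality between ideals and spaces closed under differentiation \citep{macaulay}.
Take formal variables $\xv=(\xi_1,\dots,\xi_n)$, and let $\cI_\lambda\subset\R[\xv]$ be the sum of the blocks that do not belong to $\lambda$.
This is an ideal, so $\cA_\lambda:=\R[\xv]/\cI_\lambda$ is an algebra of dimension $\dim\cP_\lambda$.
To multiply in it, one multiplies polynomials and discards the blocks outside $\lambda$.
We define the neuron
\begin{equation}
\label{eq:neuron}
F_\lambda(\x;w):=w\,\Phi_\lambda(\x),\qquad
\Phi_\lambda(\x):=e^{\xv^\top\x}=\sum_{i=0}^D\frac{(\xv^\top\x)^i}{i!}\in\cA_\lambda,\qquad
w=\sum_{j<\ell}w_j\nm{\xv}^{2j},
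\end{equation}
with learnable $w_0,\dots,w_{\ell-1}\in\R$, and the following linear operators on $\cA_\lambda$:
\begin{equation}
\label{eq:Q}
\Tm(\tv)u:=e^{\xv^\top\tv}u,\qquad (\Vm(\Rb)u)(\xv):=u(\Rb^\top\xv),\qquad \Qm_\lambda(\Rb,\tv):=\Tm(\tv)\Vm(\Rb).
\end{equation}
For $\ell=1$, $\Tm(\tv)$ is the translation operator of multipole expansions \citep{greengard}.

\begin{theorem}
\label{thm:rep}
For every type $\lambda$, $\Qm_\lambda$ is a representation of $\E(n)$. Moreover:
\begin{enumerate}
\item[(a)] The maps $F:\R^n\to\cA_\lambda$ with $F(g\x)=\Qm_\lambda(g)F(\x)$ are exactly the maps $F_\lambda(\,\cdot\,;w)$. If $w_0\neq0$, this neuron has type $\lambda$.
\item[(b)] Every equivariant neuron of type $\lambda$ equals $\Gm\Phi_\lambda$ for an injective linear map $\Gm$ with $\rho(g)\Gm=\Gm\Qm_\lambda(g)$.
\end{enumerate}
\end{theorem}

\paragraph{The hypersphere case}
In $\cA_{(2,1)}$ we have $(\xv^\top\av)(\xv^\top\bv)=\av^\top\bv\,\nm{\xv}^2/n$.
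Write $u=u_0+\xv^\top\vv-s\nm{\xv}^2/(2n)$ and take $w=1-(r^2-\nm{\cv}^2)\nm{\xv}^2/(2n)$.
In the coordinates $(\vv,s,u_0)$, \eqref{eq:neuron} and \eqref{eq:Q} become \eqref{eq:mfd} with $\Gm_{\cv}$ replaced by the identity.
The dependence of the representation on $\cv$, and the degeneracy at $\cv=\mathbf0$, thus come only from the choice of basis.

\paragraph{Banks of spheres}
The type $\delta_d:=(d+1,d,\dots,1)$ can be realised by spherical neurons alone, using interpolation as for steerable filters \citep{freeman}.
Let $m=\dim\cP_{\delta_d}=\binom{n+d}{n}+\binom{n+d-1}{n}$.
Fix points $\cv_1,\dots,\cv_m$ at which interpolation from $\cP_{\delta_d}$ is uniquely solvable, as it is for generic points, and let $l_1,\dots,l_m$ be the Lagrange basis.

\begin{proposition}
\label{prop:bank}
For every radius $r$ and every polynomial activation $\sigma$ of degree $d$, the outputs $\sigma\big(\frac12(r^2-\nm{\x-\cv_i}^2)\big)$, $1\le i\le m$, form an equivariant neuron of type $\delta_d$.
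Its representation $\rho(g)_{ij}=l_j(g^{-1}\cv_i)$ depends on neither $r$ nor $\sigma$.
\end{proposition}

\subsection{Clouds with Equal Harmonic Moments}
Harmonic moments up to degree $N$ determine an $N$-cloud.
To get below this order, we need to know exactly what is lost when degree $N$ is dropped.

\begin{theorem}
\label{thm:collisions}
Let $n\ge3$ and $N\ge3$. Let $\cX\neq\cY$ be $N$-clouds over which every harmonic polynomial of degree less than $N$ has the same sum.
Then the same is true for every polynomial of degree less than $N$.
Moreover, either $\cX\cup\cY$ lies on a line, or after a common rigid motion $\cX=\cZ_\omega$ and $\cY=\cZ_{\omega'}$, where
\begin{equation}
\label{eq:ellipse}
\cZ_\omega:=\big\{(b_1\cos\theta,\ b_2\sin\theta,\ 0,\dots,0):\ e^{\iu N\theta}=\omega\big\},
\end{equation}
for some $b_1\ge b_2>0$ and $|\omega|=|\omega'|=1$.
\end{theorem}

Repeated points are allowed, and no general position is assumed.
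The theorem fails in 2D, where the roots of $P(z)$ and of $P(z)-1$ satisfy the hypothesis for every complex polynomial $P$ of degree $N$.

The proof starts from Sylvester's uniqueness theorem for Maxwell multipoles (see \citealp{arnold}).
It shows that each point of one cloud sees the other cloud in the same $N$ directions.
A count along the convex hull and a projection argument then give a planar configuration with no three points on a line.
From there we follow \citet[Theorem~5.1]{bkm} on dual $3$-nets; see also \citet{jamison}.

\subsection{Completeness and Minimal Width}
For $N\ge2$, consider the types
\begin{equation}
\label{eq:minimal_types}
\lambda^{(0)}:=(N+1),\qquad \lambda^{(a)}:=(N,\ N-a,\ N-a-1,\ \dots,\ N-2a+1),\quad 1\le a\le N/2.
\end{equation}

\begin{theorem}[Main result]
\label{thm:main}
Let $n\ge2$ and $N\ge2$.
\begin{enumerate}
\item[(a)] For $n\ge3$, an equivariant neuron is $N$-complete if and only if
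\begin{equation}
\label{eq:criterion}
L\ge N-1\quad\text{and}\quad D\ge N.
\end{equation}
In that case, clouds with equal pooled features are related by an orientation-preserving motion.
For $n=2$, \eqref{eq:criterion} is necessary. It is sufficient if, in addition, $L\ge N$ or $\cP_\lambda$ contains all polynomials of degree less than $N$.
\item[(b)] For every $n\ge2$, the least width of an $N$-complete equivariant neuron is
\begin{equation}
\label{eq:width}
W(n,N)=\min\Big\{\eta_N,\ \ \eta_{N-1}+\min_{1\le a\le N/2}\ \sum_{j=1}^{a}\eta_{N-a-j}\Big\}.
\end{equation}
It is attained by \eqref{eq:neuron} for one of the types \eqref{eq:minimal_types} and any $w$ with $w_0\neq0$.
\item[(c)] In particular, $W(n,2)=n+2$, attained only by the type $(2,1)$, and $W(2,N)=2N+1$ for $N\ge3$. In 3D,
\[
W(3,3)=13,\qquad W(3,4)=21,\qquad W(3,N)=(N+1)^2\quad\text{for }N\ge5.
\]
\end{enumerate}
\end{theorem}

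For example, the type $\delta_d$ has $L=d$ and $D=2d$, and $\cP_{\delta_d}$ contains all polynomials of degree at most $d$.
In every dimension, the bank of spheres in Proposition~\ref{prop:bank} is therefore $N$-complete exactly when $d\ge N-1$.

Two related tasks are governed by $L$ alone and by $D$ alone.
Part (a) below combines Proposition~\ref{prop:types} with the facts on harmonic moments recalled in Section~\ref{sec:earlier}.

\begin{proposition}
\label{prop:variants}
Let $n,N\ge2$, and let $F$ be an equivariant neuron.
\begin{enumerate}
\item[(a)] $F(\cX)$ determines every $N$-cloud, including its pose, if and only if $L\ge N$. The least width for this task is $\eta_N$.
\item[(b)] The sum $\sum_i\gamma_iF(\x_i)$ determines every set of at most $N$ distinct points with weights $\gamma_i>0$ if and only if $D\ge2N-1$. The same criterion holds for determination up to congruence.
\end{enumerate}
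\end{proposition}

\subsection{Layers and Invariant Operators}
\label{sec:layers}
All neurons \eqref{eq:neuron} of one type share a representation, so their outputs can be added and passed to further layers.
Suppose that $L\ge1$ and that $u\in\cA_\lambda$ has constant term $u_0\ne0$.
Define $\bar\x(u)\in\R^n$ and $u^\circ\in\cA_\lambda$ by
\begin{equation}
u=u_0\big(1+\xv^\top\bar\x(u)+\text{terms of higher degree}\big),\qquad u^\circ:=\Tm(-\bar\x(u))\,u.
\end{equation}
For $u=\Phi_\lambda(\cX)$, these are the centroid and the central moments. They are computed after pooling, without returning to the points.

\begin{proposition}
\label{prop:layers}
\begin{enumerate}
\item[(a)] If $\cP_\mu\subseteq\cP_\lambda$, the $\E(n)$-equivariant linear maps $\cA_\lambda\to\cA_\mu$ are exactly $u\mapsto wu \bmod \cI_\mu$, with $w$ a polynomial in $\nm{\xv}^2$.
\item[(b)] The product $(u,u',u'')\mapsto u(\xv)\,u'(\xv)\,u''(-\xv)$ is an $\E(n)$-equivariant map $\cA_\lambda^3\to\cA_\lambda$.
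\item[(c)] If $L\ge1$, the $\E(n)$-equivariant maps $\{u\in\cA_\lambda:u_0\ne0\}\to\cA_\mu$ are exactly $u\mapsto\Tm(\bar\x(u))\,\psi(u^\circ)$, with $\psi$ an arbitrary $\Og(n)$-equivariant map.
\end{enumerate}
\end{proposition}

The polynomial invariants of a representation of a compact group are finitely generated and separate its orbits.
Let $J$ be a finite list of generators for the action $\Vm$ of $\Og(n)$ on $\cA_\lambda$.
The usual passage from separation to approximation \citep{dymgortler} gives the following.

\begin{corollary}
\label{cor:universal}
If $\Phi_\lambda$ is $N$-complete, then polynomials in $J(\Phi_\lambda(\cX)^\circ)$ are exactly $\E(n)$-invariant, and they approximate every continuous $\E(n)$-invariant function of $N$-clouds uniformly on compact sets.
If it is not $N$-complete, no family of functions of $\Phi_\lambda(\cX)$ has this approximation property.
\end{corollary}

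\subsection{Structural Implications}
Since $\eta_{N-1}<W(n,N)\le\eta_N$, we have $W(n,N)\sim2N^{n-1}/(n-1)!$ for fixed $n$.
Without equivariance, $2nN+1$ outputs suffice.
A linear action of $\E(n)$ is thus compatible with linear width in the plane, but forces quadratic width in 3D.
Neither depth nor the choice of activations before pooling can change this, because an equivariant per-point network is itself an equivariant neuron.
The clouds that prove the lower bound have distinct points and can be scaled into any ball, so it also holds if completeness is required only for sets in a fixed ball.

The lower bound concerns a single pooling of per-point features. It does not apply to centred inputs or to message passing.
We also leave one case of the criterion open: for $n=2$ and $L=N-1$, we do not know whether \eqref{eq:criterion} always suffices.
This does not affect \eqref{eq:width}.

\section{Demonstration}
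\label{sec:demo}
The computations below are exact and can be checked by hand. We report no training experiments.

\paragraph{Widths in 3D}
Table~\ref{tab:widths} compares the known complete neurons with ours. The hypersphere neuron is $N$-complete only up to $N=2$.

\begin{table}[h]
\centering\small
\caption{Widths of $N$-complete $\E(3)$-equivariant neurons, counting the constant output.}
\label{tab:widths}
\begin{tabular}{lrrrrrr}
\toprule
Number of points $N$ & 2 & 3 & 4 & 5 & 10 & 20\\
\midrule
Hypersphere neuron \eqref{eq:mfd} & 5 & -- & -- & -- & -- & --\\
Monomials of degree $\le N$ & 10 & 20 & 35 & 56 & 286 & 1771\\
Harmonics of degree $\le N$ & 9 & 16 & 25 & 36 & 121 & 441\\
\midrule
Bank of spheres, $d=N-1$ & 5 & 14 & 30 & 55 & 385 & 2870\\
\textbf{Proved optimum} $W(3,N)$ & \textbf{5} & \textbf{13} & \textbf{21} & \textbf{36} & \textbf{121} & \textbf{441}\\
\bottomrule
\end{tabular}
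\end{table}

\paragraph{Four-point shapes}
\citet{mfd} classify seven four-point Tetris shapes using pairwise invariants.
The neuron of type $(4,2,1)$ separates all non-congruent four-point shapes with one pooling, and it also distinguishes a chiral shape from its mirror image.
Its $21$ outputs are the $16$ harmonics of degree at most $3$, together with $\nm{\x}^2$, $\nm{\x}^2\x$ and $\nm{\x}^4$.

Both alternatives of Theorem~\ref{thm:collisions} show why the last output is needed.
The sets $\{\pm1,\pm8\}$ and $\{\pm4,\pm7\}$ on the first axis agree in the first $20$ pooled outputs, and $\sum\nm{\x}^4$ is $8194$ and $5314$, respectively.
The rectangle $(\pm2,\pm1,0)$ and the rhombus $(\pm2\sqrt2,0,0)$, $(0,\pm\sqrt2,0)$ also agree in the first $20$, and $\sum\nm{\x}^4$ is $100$ and $136$.

\section{Conclusion}
The $\E(n)$-equivariant hypersphere is the first in a sequence of optimal neurons, one for each cloud size.
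We have given these neurons and their representations explicitly, and shown that no narrower equivariant neuron determines every cloud up to congruence.
Their conditioning and their behaviour in training remain to be studied.

\begin{thebibliography}{99}\small
\bibitem[Almira and Hu(2025)]{almira} J.~M. Almira and Y.-Q. Hu. Characterization of polynomials by their invariance properties. arXiv:2505.16323, 2025.
\bibitem[Amir et~al.(2023)]{amir} T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.
\bibitem[Arnold(1996)]{arnold} V.~Arnold. Topological content of the Maxwell theorem on multipole representation of spherical functions. \emph{Topol. Methods Nonlinear Anal.}, 7:205--217, 1996.
\bibitem[Blokhuis et~al.(2011)]{bkm} A.~Blokhuis, G.~Korchm\'aros, and F.~Mazzocca. On the structure of 3-nets embedded in a projective plane. \emph{J. Combin. Theory Ser. A}, 118, 2011. arXiv:0911.4100.
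\bibitem[Cen et~al.(2024)]{cen} J.~Cen, A.~Li, N.~Lin, Y.~Ren, Z.~Wang, and W.~Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? In \emph{NeurIPS}, 2024.
\bibitem[de~Haan et~al.(2024)]{dehaan} P.~de~Haan, T.~Cohen, and J.~Brehmer. Euclidean, projective, conformal: Choosing a geometric algebra for equivariant transformers. In \emph{AISTATS}, 2024.
\bibitem[Dym et~al.(2026)]{dym} N.~Dym, T.~Amir, G.~C. Dang, and C.~Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
\bibitem[Dym and Gortler(2025)]{dymgortler} N.~Dym and S.~J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. \emph{Found. Comput. Math.}, 25, 2025.
\bibitem[Freeman and Adelson(1991)]{freeman} W.~T. Freeman and E.~H. Adelson. The design and use of steerable filters. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 13:891--906, 1991.
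\bibitem[Greengard and Rokhlin(1987)]{greengard} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73:325--348, 1987.
\bibitem[\emph{Holograms of matrix configurations}(2026)]{holograms} \emph{Holograms of matrix configurations}. Preprint, arXiv:2612.47010.
\bibitem[Hordan et~al.(2026)]{hordan} S.~Hordan, H.~Derksen, M.~Petrache, and N.~Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
\bibitem[Jamison(1986)]{jamison} R.~E. Jamison. Few slopes without collinearity. \emph{Discrete Math.}, 60:199--206, 1986.
\bibitem[Macaulay(1916)]{macaulay} F.~S. Macaulay. \emph{The Algebraic Theory of Modular Systems}. Cambridge University Press, 1916.
\bibitem[Maron et~al.(2019)]{maron} H.~Maron, H.~Ben-Hamu, H.~Serviansky, and Y.~Lipman. Provably powerful graph networks. In \emph{NeurIPS}, 2019.
\bibitem[Melnyk et~al.(2024)]{melnyk24} P.~Melnyk, M.~Felsberg, M.~Wadenb\"ack, A.~Robinson, and C.~Le. O$n$ learning deep O($n$)-equivariant hyperspheres. In \emph{ICML}, 2024.
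\bibitem[Melnyk et~al.(2026)]{mfd} P.~Melnyk, M.~Felsberg, and K.~Daniilidis. E($n$)-equivariant spherical decision surfaces. arXiv:2611.32815, 2026.
\bibitem[Perwass et~al.(2003)]{perwass} C.~Perwass, V.~Banarer, and G.~Sommer. Spherical decision surfaces using conformal modelling. In \emph{Joint Pattern Recognition Symposium}, pages 9--16, 2003.
\bibitem[Platonov(1995)]{platonov} S.~S. Platonov. Invariant subspaces in certain function spaces on Euclidean space. \emph{Math. Scand.}, 76:115--138, 1995.
\bibitem[Satorras et~al.(2021)]{satorras} V.~G. Satorras, E.~Hoogeboom, and M.~Welling. E($n$) equivariant graph neural networks. In \emph{ICML}, 2021.
\bibitem[Stein and Weiss(1971)]{steinweiss} E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem[Syed et~al.(2026)]{syed} A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
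\bibitem[Thomas et~al.(2018)]{thomas} N.~Thomas, T.~Smidt, S.~Kearnes, L.~Yang, L.~Li, K.~Kohlhoff, and P.~Riley. Tensor field networks: Rotation- and translation-equivariant neural networks for 3D point clouds. arXiv:1802.08219, 2018.
\bibitem[Zaheer et~al.(2017)]{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Complete Derivations}
\label{app}
The subsections below correspond to those of Section~\ref{sec:results}.

\subsection{Decomposition of an Arbitrary Equivariant Neuron into Irreps}
For $h\in\cH_k$, Euler's identity gives
\begin{equation}
\label{eq:laplace}
\Delta(\nm{\x}^{2j}h)=2j(2j+2k+n-2)\,\nm{\x}^{2j-2}h.
\end{equation}
Put $\epsilon_k=1/(2k+n-2)$ for $k\ge1$, and $\epsilon_0=0$.
By \eqref{eq:laplace} and $\Delta(x_ih)=2\partial_ih$, the polynomial $h_i^+:=x_ih-\epsilon_k\nm{\x}^2\partial_ih$ lies in $\cH_{k+1}$. Hence
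\begin{equation}
\label{eq:ladder}
x_ih=h_i^++\epsilon_k\nm{\x}^2\partial_ih,\qquad
\partial_i(\nm{\x}^{2j}h)=2j\nm{\x}^{2j-2}h_i^++(1+2j\epsilon_k)\nm{\x}^{2j}\partial_ih.
\end{equation}
If $h\ne0$, then $h_i^+\neq0$. Indeed, $\nm{\x}^2$ is irreducible over $\R$ and, by \eqref{eq:fischer}, divides neither $x_i$ nor $h$.

\begin{proof}[Proof of Proposition~\ref{prop:types}]
Let $U$ be a space as in the statement, and let $f=(f_1,\dots,f_m)^\top$ list a basis.
Then $f(g\x)=\rho(g)f(\x)$ for unique matrices $\rho(g)$, and $\rho$ is a homomorphism.

\emph{$U$ consists of polynomials.}
The values of $f$ span $\R^m$, so there are points for which $[f(\x_1)\cdots f(\x_m)]$ is invertible. Then
\[
\rho(\mathbf I,\tv)=[f(\x_1+\tv)\cdots f(\x_m+\tv)]\,[f(\x_1)\cdots f(\x_m)]^{-1}
\]
is measurable in $\tv$.
A measurable homomorphism between Lie groups is smooth, so $\rho(\mathbf I,\tv)=\exp K(\tv)$ with commuting matrices $K(\tv)$ that depend linearly on $\tv$.
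Their joint eigenvalues form a finite set of complex linear forms in $\tv$.
Since $\rho(\Rb,\mathbf0)K(\tv)\rho(\Rb,\mathbf0)^{-1}=K(\Rb\tv)$, the connected group $\SO(n)$ permutes this set, and so fixes each of its members.
For $n\ge2$, the only fixed linear form is zero.
Thus $K(\tv)$ is nilpotent and $f(\x)=\exp(K(\x))f(\mathbf0)$ is polynomial.
Being finite-dimensional and translation-invariant, $U$ is closed under differentiation.

\emph{$U$ is a sum of blocks.}
As a representation of $\Og(n)$, $U$ is the sum of its isotypic components $U_k=U\cap\bigoplus_j\nm{\x}^{2j}\cH_k$.
Suppose that $U_k\ne0$, and let $j^*$ be the largest index such that the projection of $U_k$ to the block $(j^*,k)$ is non-zero.
By irreducibility, this projection is onto.
For any $h\in\cH_k$, some element of $U_k$ therefore has leading term $\nm{\x}^{2j^*}h$.
By \eqref{eq:laplace}, applying $\Delta^{j^*-j}$ to it gives a non-zero multiple of $\nm{\x}^{2j}h$ plus terms in blocks $(j',k)$ with $j'<j$.
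Induction on $j$ gives $U_k=\bigoplus_{j\le j^*}\nm{\x}^{2j}\cH_k$.

\emph{Which sums occur.}
A finite sum of blocks is $\Og(n)$-invariant. By Taylor's formula, it is translation-invariant if and only if it is closed under differentiation.
By \eqref{eq:ladder}, this holds if and only if its set of blocks is closed under the moves
\begin{equation}
\label{eq:moves}
(j,k)\mapsto(j,k-1)\quad(k\ge1),\qquad (j,k)\mapsto(j-1,k+1)\quad(j\ge1).
\end{equation}
Closure under the first move says that, for each $j$, the blocks are those with $k<\lambda_j$ for some $\lambda_j\ge0$.
Closure under the second then says that $\lambda_{j-1}>\lambda_j$ whenever $\lambda_j>0$.
\end{proof}

We record two consequences of \eqref{eq:moves}.
A type with the block $(j,k)$ has all blocks $(j',k')$ with $j'\le j$ and $j'+k'\le j+k$.
Also, each move lowers the degree by one, so a type has a block of every degree from $0$ to $D$.

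\subsection{$\E(n)$-Equivariance with a Parameter-Free Representation}
\begin{proof}[Proof of Theorem~\ref{thm:rep}]
For $f\in\R[\x]$ and $u\in\R[\xv]$, put $\langle f,u\rangle=(u(\partial)f)(\mathbf0)$.
After identifying $\xv$ with $\x$, this is an $\Og(n)$-invariant inner product.
Distinct blocks are orthogonal, since they have different degrees or are inequivalent irreps.
So $\cI_\lambda$ is the annihilator of $\cP_\lambda$.
It is an ideal, because $\langle f,\xi_iu\rangle=\langle\partial_if,u\rangle$ and $\cP_\lambda$ is closed under differentiation.
It is $\Og(n)$-invariant and contains all blocks of degree above $D$, so \eqref{eq:neuron} and \eqref{eq:Q} are well defined.
The pairing identifies $\cA_\lambda$ with the dual of $\cP_\lambda$, and Taylor's formula reads
\begin{equation}
\label{eq:evaluation}
\langle f,\Phi_\lambda(\x)\rangle=f(\x),\qquad f\in\cP_\lambda.
\end{equation}
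Hence the components of $\Phi_\lambda$ form a basis of $\cP_\lambda$, and its values span $\cA_\lambda$.

The maps $\Vm(\Rb)$ are algebra automorphisms with $\Vm(\Rb_2)\Vm(\Rb_1)=\Vm(\Rb_2\Rb_1)$.
Also, $\Tm(\tv_2)\Tm(\tv_1)=\Tm(\tv_2+\tv_1)$ and $\Vm(\Rb)\Tm(\tv)=\Tm(\Rb\tv)\Vm(\Rb)$. Therefore
\[
\Qm_\lambda(\Rb_2,\tv_2)\,\Qm_\lambda(\Rb_1,\tv_1)=\Qm_\lambda(\Rb_2\Rb_1,\ \Rb_2\tv_1+\tv_2),
\]
and $\Qm_\lambda(\mathbf I,\mathbf0)$ is the identity.

(a) Since $\Vm(\Rb)w=w$, we have $\Qm_\lambda(\Rb,\tv)\,we^{\xv^\top\x}=we^{\xv^\top(\Rb\x+\tv)}$.
Conversely, an equivariant $F$ satisfies $F(\x)=\Tm(\x)F(\mathbf0)$, and $F(\mathbf0)$ is fixed by $\Og(n)$.
So $F(\mathbf0)$ lies in the sum of the blocks $(j,0)$ and has the form $w$.
If $w_0\ne0$, then $w$ is invertible, as $w-w_0$ is nilpotent. The components of $w\Phi_\lambda$ then also span $\cP_\lambda$.

(b) Put $\Gm u=(\langle F_i,u\rangle)_i$. This map is injective because the $F_i$ span $\cP_\lambda$, and $F=\Gm\Phi_\lambda$ by \eqref{eq:evaluation}.
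The maps $\rho(g)\Gm$ and $\Gm\Qm_\lambda(g)$ agree on the values of $\Phi_\lambda$, hence everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bank}]
Let $\kappa(\x)=\sigma(\frac12(r^2-\nm{\x}^2))$. It lies in $\cP_{\delta_d}$ and has a non-zero component in the block $(d,0)$.
The span of its translates is an $\E(n)$-invariant subspace of $\cP_{\delta_d}$.
By Proposition~\ref{prop:types}, it contains the block $(d,0)$ and hence all blocks with $j+k\le d$, so it equals $\cP_{\delta_d}$.
For fixed $\x$, the function $\cv\mapsto\kappa(\x-\cv)$ also lies in $\cP_{\delta_d}$, so
\[
\kappa(\x-\cv)=\sum_{j=1}^ml_j(\cv)\,\kappa(\x-\cv_j).
\]
The $m$ outputs therefore span $\cP_{\delta_d}$ and form a basis of it.
Taking $\cv=g^{-1}\cv_i$ and using $\kappa(g\x-\cv_i)=\kappa(\x-g^{-1}\cv_i)$ gives the formula for $\rho(g)$.
\end{proof}

\subsection{Clouds with Equal Harmonic Moments}
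Let $S$ be the set of vectors $\zv=\vv+\iu\vv'$ with $\vv,\vv'\in\R^n$ orthonormal.
Since $\zv^\top\zv=0$, every polynomial in $\zv^\top\x$ is a complex-valued harmonic function of $\x$.
For an $N$-cloud, put
\[
p_{\cX}(z,\xv):=\prod_{i=1}^N(z-\xv^\top\x_i).
\]
By Newton's identities, the first $k\le N$ power sums of the numbers $\xv^\top\x_i$ and the coefficients of $z^{N-1},\dots,z^{N-k}$ in $p_{\cX}$ determine each other.
The next two lemmas are known. We include their short proofs.

\begin{lemma}
\label{lem:newton}
Two $N$-clouds over which every harmonic polynomial of degree at most $N$ has the same sum are equal.
\end{lemma}
\begin{proof}
For $\zv=\vv+\iu\vv'\in S$, we get $p_{\cX}(\cdot,\zv)=p_{\cY}(\cdot,\zv)$.
Taking real parts of the roots shows that the multisets $\{\vv^\top\x_i\}$ and $\{\vv^\top\y_i\}$ agree.
Now choose $\vv$ so that $\q\mapsto\vv^\top\q$ is injective on the distinct points of $\cX\cup\cY$.
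\end{proof}

\begin{lemma}[Sylvester]
\label{lem:sylvester}
Let $n\ge3$, let $\av_k,\bv_k\in\R^n$ be non-zero, and let $\gamma\ne0$ be real.
If $\prod_{k=1}^N\av_k^\top\xv=\gamma\prod_{k=1}^N\bv_k^\top\xv$ for all $\xv\in S$, then this is an identity of polynomials.
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial.
Suppose that no $\bv_k$ is parallel to $\av_1$.
Choose a unit vector $\vv\perp\av_1$ with $\bv_k^\top\vv\ne0$ for all $k$. As $n\ge3$, there is a unit vector $\vv'$ orthogonal to $\av_1$ and $\vv$.
At $\vv+\iu\vv'$, the left side vanishes and the right side does not.
So some $\bv_k$ is a multiple of $\av_1$.
Since $\av_1^\top\xv\ne0$ on a dense subset of $S$, we can cancel this factor and apply the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collisions}]
\emph{Step 1: a polynomial identity.}
The clouds are disjoint. Otherwise we could remove a common point and apply Lemma~\ref{lem:newton} to the remaining $(N-1)$-clouds, obtaining $\cX=\cY$.
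For $\zv\in S$, the difference $p_{\cX}(z,\zv)-p_{\cY}(z,\zv)$ does not depend on $z$.
Evaluating it at $z=\zv^\top\x$ and at $z=\zv^\top\y$ shows that the polynomials
\begin{equation}
\label{eq:C}
-\prod_{i=1}^N\xv^\top(\x-\y_i)\quad(\x\in\cX),\qquad\qquad \prod_{i=1}^N\xv^\top(\y-\x_i)\quad(\y\in\cY)
\end{equation}
all agree with this difference on $S$.
By Lemma~\ref{lem:sylvester}, they are one and the same polynomial $C(\xv)\ne0$.

Next, $\cX\cup\cY$ has at least $N+1$ distinct points.
To see this, take $\zv\in S$ with $C(\zv)\ne0$.
The polynomials $p_{\cX}(\cdot,\zv)$ and $p_{\cY}(\cdot,\zv)$ have no common root, and they have the same derivative, of degree $N-1$.
A root of multiplicity $e$ of either is a root of multiplicity $e-1$ of this derivative.
Together they therefore have at least $2N-(N-1)$ distinct roots.

Now $p_{\cX}-p_{\cY}-C$ has degree less than $N$ in $z$ over the integral domain $\R[\xv]$, and by \eqref{eq:C} it vanishes at $z=\xv^\top\q$ for every $\q\in\cX\cup\cY$. Hence
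\begin{equation}
\label{eq:ideal}
p_{\cX}(z,\xv)-p_{\cY}(z,\xv)=C(\xv)\ne0\qquad\text{in }\R[z,\xv].
\end{equation}
By Newton's identities, $(\xv^\top\x)^k$ has the same sum over both clouds for all $\xv\in\R^n$ and $k<N$.
These powers span the polynomials of degree less than $N$, which proves the first assertion.

\emph{Step 2: directions.}
Call a pair of $N$-clouds, in any dimension, \emph{ideal} if it satisfies \eqref{eq:ideal} for some $C$.
The clouds of an ideal pair are disjoint, and $C$ equals each of the products \eqref{eq:C}.
Write $C=\prod_{k=1}^N\av_k^\top\xv$ with real $\av_k\neq\mathbf0$.
Let the $\av_k$ have $s$ distinct unoriented directions, with multiplicities $\nu_1+\dots+\nu_s=N$.
By unique factorisation, the line in the $i$-th direction through a point of either cloud contains exactly $\nu_i$ points of the other, counted with multiplicity.
Applying this twice gives:
\begin{itemize}
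\item[$(\ast)$] A line in the $i$-th direction that meets $\cX\cup\cY$ contains exactly $\nu_i$ points of $\cX$ and exactly $\nu_i$ points of $\cY$.
\end{itemize}
Translating both clouds preserves \eqref{eq:ideal}.
So does applying a linear map $\pi$ with all $\pi\av_k\ne\mathbf0$, as the substitution $\xv=\pi^\top\xv'$ shows.

\emph{Step 3: a non-collinear ideal pair in $\R^2$ consists of $2N$ distinct points, no three on a line.}
Let the polygon $\Pi$ be the convex hull of $\cX\cup\cY$.
We first show that each vertex $\q$ has multiplicity one.
Say $\q\in\cX$, and choose a real $\xv$ such that $\q$ is the only maximiser of $\x\mapsto\xv^\top\x$ on $\Pi$.
If $\q$ were repeated, $\xv^\top\q$ would be a root of $\partial_zp_{\cX}=\partial_zp_{\cY}$.
But all roots of $p_{\cY}(\cdot,\xv)$ are real and smaller than $\xv^\top\q$, so $\partial_zp_{\cY}$ is positive there.

By $(\ast)$, each of the two support lines of $\Pi$ in the $i$-th direction contains points of both clouds.
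It therefore meets $\Pi$ in an edge, and this edge carries $2\nu_i$ points.
This gives $2s$ different edges.
Orient the boundary of $\Pi$ and remove the final vertex from each of these edges.
The resulting half-open edges are disjoint, so
\[
2N\ \ge\ 2\sum_{i=1}^s(2\nu_i-1)=4N-2s.
\]
Thus $s=N$, and $\Pi$ has at least $2N$ edges.
All $2N$ points are therefore distinct vertices of $\Pi$, and no three are collinear.

\emph{Step 4: the clouds lie in a plane.}
Suppose that the affine hull of $\cX\cup\cY$ has dimension at least $3$.
A generic linear map $\R^n\to\R^2$ sends the pair to a non-collinear ideal pair.
By Step~3, the original $2N$ points are distinct and no three are collinear.
Take $\x\ne\x'$ in $\cX$.
The line through them contains no point of $\cY$, so by $(\ast)$ no $\av_k$ is parallel to $\x-\x'$.
In the quotient $\R^n/\R(\x-\x')$, the $\av_k$ thus remain non-zero, and the points have an affine hull of dimension at least $2$.
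A generic linear map from this quotient to $\R^2$ gives a non-collinear ideal pair in which $\x$ and $\x'$ coincide.
This contradicts Step~3.

\emph{Step 5: the clouds lie on a conic.}
Assume from now on that $\cX\cup\cY$ is not collinear, and work in its plane, where Step~3 applies.
This step and the next follow \citet{bkm}.
Take a polynomial $f\ne0$ of degree at most $2$ that vanishes at five of the points, and let $\q$ be any further point.
Split the other $2N-6$ points into pairs, and multiply $f$ by equations of the $N-3$ lines through these pairs.
None of these lines contains $\q$.
The product has degree less than $N$ and vanishes at all points except possibly $\q$.
Its sums over $\cX$ and $\cY$ agree, so $f(\q)=0$.
The zero set of $f$ thus contains all $2N\ge6$ points and cannot be covered by two lines.
It is a parabola, a hyperbola or an ellipse.

\emph{Step 6: the clouds are cosets.}
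In suitable affine coordinates, parametrise the conic by an abelian group $\Gamma$:
\[
(\tau,\tau^2),\ \ \tau\in(\R,+);\qquad (\tau,1/\tau),\ \ \tau\in\R^\times;\qquad (b_1\cos\theta,b_2\sin\theta),\ \ \tau=e^{\iu\theta}\in\mathrm U(1).
\]
For the ellipse we use Euclidean coordinates along the principal axes.
The chord between two distinct points has slope $\tau+\tau'$, $-1/(\tau\tau')$ or $-(b_2/b_1)\cot\frac{\theta+\theta'}2$, respectively.
In each case, two chords are parallel if and only if the products of their endpoints in $\Gamma$ agree.

By Step~2, the $N$ chords from a point $\tau\in\cX$ to the points of $\cY$ have the directions of $\av_1,\dots,\av_N$.
So the subset $\tau\cY$ of $\Gamma$ is the same for all $\tau\in\cX$.
Fix $\tau_1\in\cX$. The stabiliser $\Gamma_0$ of $\cY$ in $\Gamma$ contains the $N$ elements $\tau\tau_1^{-1}$, $\tau\in\cX$, and it acts freely on the $N$ points of $\cY$.
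Hence $|\Gamma_0|=N$, and both clouds are cosets of $\Gamma_0$.
Finite subgroups of $\R$ and $\R^\times$ have order at most $2$.
Therefore the conic is an ellipse and $\Gamma_0$ consists of the $N$-th roots of unity, which is \eqref{eq:ellipse}.
\end{proof}

\subsection{Completeness and Minimal Width}
We repeatedly use the following fact: the sum of a trigonometric polynomial of degree less than $M$ over the angles $\theta+2\pi i/M$, $0\le i<M$, does not depend on $\theta$.
On the unit circle of the $(x_1,x_2)$-plane, every $f\in\cP_\lambda$ is a trigonometric polynomial of degree at most $L$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a), necessity of $L\ge N-1$.}
For $0<\theta<\pi/(N-1)$, take the points of the unit circle at the angle $0$ and at the angles $\theta+2\pi i/(N-1)$, $0\le i<N-1$.
If $L\le N-2$, the pooled feature of this $N$-cloud does not depend on $\theta$.
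Its smallest distance is $2\sin(\theta/2)$, so different $\theta$ give non-congruent clouds.

\emph{(a), necessity of $D\ge N$.}
For $0<\theta<\pi$, let $\cX_\theta$ consist of the points $\cos((\theta+2\pi i)/N)$, $0\le i<N$, on the first axis.
These are the $N$ distinct points at which the $N$-th Chebyshev polynomial equals $\cos\theta$, so the sets $\cX_\theta$ are pairwise different.
If $D<N$, they all have the same pooled feature.
They have centroid $\mathbf0$, so $\cX_{\theta'}$ is congruent to $\cX_\theta$ only if $\cX_{\theta'}=\pm\cX_\theta$.
Hence some two of them are not congruent.

\emph{(a), sufficiency.}
Assume \eqref{eq:criterion}, and let $\cX\ne\cY$ have the same pooled feature.
By Lemma~\ref{lem:newton}, this forces $L=N-1$.
As $D\ge N$, the type has a block $(j,k)$ with $2j+k=N$, so
\[
f(\x):=\nm{\x}^{2j}\re\big((x_1+\iu x_2)^k\big)\in\cP_\lambda.
\]
If $N=2$, then $f=\nm{\x}^2$, and the pooled feature determines $\nm{\x_1-\x_2}^2=2\nm{\x_1}^2+2\nm{\x_2}^2-\nm{\x_1+\x_2}^2$.
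Two pairs of points at the same distance are related by an orientation-preserving motion.

Let $N\ge3$. For $n\ge3$, Theorem~\ref{thm:collisions} applies.
For $n=2$, the additional hypothesis says that all polynomials of degree less than $N$ have equal sums, so it applies after embedding the plane in $\R^3$.
Since $\cP_\lambda$ is $\E(n)$-invariant, we may move both clouds by a common rigid motion.

If the clouds lie on a line, take it to be the first axis.
There $\re((x_1+\iu x_2)^i)$ restricts to $x_1^i$ for $i<N$, and $f$ restricts to $x_1^N$.
The first $N$ power sums agree, which contradicts $\cX\neq\cY$.

So $\cX=\cZ_\omega$ and $\cY=\cZ_{\omega'}$ with $\omega\ne\omega'$.
If $b_1=b_2$, the clouds differ by a rotation.
Otherwise, put $b_\pm=(b_1\pm b_2)/2>0$ and $\tau=e^{\iu\theta}$. On the ellipse,
\[
x_1+\iu x_2=b_+\tau+b_-\tau^{-1},\qquad \nm{\x}^2=b_+^2+b_-^2+b_+b_-(\tau^2+\tau^{-2}).
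\]
Thus $f$ is a Laurent polynomial in $\tau$ with exponents between $-N$ and $N$, and both $\tau^N$ and $\tau^{-N}$ have the coefficient $\frac12(b_+b_-)^j(b_+^k+b_-^k)>0$.
If $f_0$ is its constant term, then
\[
\sum_{\x\in\cZ_\omega}f(\x)=N\big(f_0+(b_+b_-)^j(b_+^k+b_-^k)\re\omega\big).
\]
It follows that $\re\omega=\re\omega'$, so $\omega'=\bar\omega$, and $\cY$ is the image of $\cX$ under $x_2\mapsto-x_2$.
For $n\ge3$, it is also the image under the rotation $(x_2,x_3)\mapsto(-x_2,-x_3)$.

\emph{(b).}
A type satisfies \eqref{eq:criterion} if and only if it has the block $(0,N-1)$ and a block $(a,N-2a)$ with $0\le a\le N/2$.
By \eqref{eq:moves}, the smallest type with these two blocks is $\lambda^{(a)}$.
Its space has dimension $\eta_N$ for $a=0$, and $\eta_{N-1}+\sum_{j=1}^a\eta_{N-a-j}$ for $a\ge1$.
By the necessity in (a), every $N$-complete neuron thus has width at least \eqref{eq:width}.

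For $n\ge3$, every $\lambda^{(a)}$ is $N$-complete by (a), and Theorem~\ref{thm:rep} provides a neuron of this type and of width $\dim\cP_{\lambda^{(a)}}$.
For $n=2$ and $N\ge3$, we have $\eta_N-\eta_{N-1}=2<3\le\eta_{N-a-1}$ for $1\le a\le N/2$.
So the minimum is attained by $\lambda^{(0)}$, which is $N$-complete by Lemma~\ref{lem:newton}.
For $N=2$ and any $n$, we have $\eta_2-\eta_1\ge2>1=\eta_0$.
So the minimum is attained only by $\lambda^{(1)}=(2,1)$, which is $2$-complete by (a).

\emph{(c).}
Only $n=3$ remains. Here
\[
W(3,N)=N^2+\min\Big\{2N+1,\ \min_{1\le a\le N/2}\ \sum_{i=N-2a+1}^{N-a}i^2\Big\}.
\]
This gives $9+\min\{7,4\}=13$ for $N=3$, and $16+\min\{9,9,5\}=21$ for $N=4$.
Let $N\ge5$. For $a=1$, the sum is $(N-1)^2\ge2N+1$.
For $a\ge2$, put $b=N-a$. Then $b\ge N/2$ and $b\ge3$, so the sum is at least $b^2+(b-1)^2\ge4b+1\ge2N+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
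(a) If $L\ge N$, use Lemma~\ref{lem:newton}. If $L<N$, all regular $N$-gons on the unit circle have the same pooled feature. The smallest type with $L\ge N$ is $(N+1)$.

(b) Let $D\ge2N-1$, and take a block $(j,k)$ of the type with $2j+k=2N-1$.
The difference of two weighted sets is a signed measure on at most $2N$ points.
It suffices to find, for any point $\q$ and any $2N-1$ other distinct points, a function in $\cP_\lambda+\iu\cP_\lambda$ that vanishes at those points and not at $\q$.

Split the other points into $j$ pairs and $k$ single points $\y_1,\dots,\y_k$.
Choose $\zv\in S$ with all $\zv^\top(\q-\y_i)\ne0$, and form the harmonic polynomial $\prod_i\zv^\top(\x-\y_i)$.
For each pair, multiply by the equation of a sphere through the pair that avoids $\q$; such a sphere exists as $n\ge2$.
By \eqref{eq:ladder}, each of these multiplications raises the indices $j'$ and $j'+k'$ of a block $(j',k')$ by at most one.
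The product therefore lies in the blocks with $j'\le j$ and $j'+k'\le j+k$, all of which belong to $\lambda$.

Conversely, let $D\le2N-2$, and take $t_1<\dots<t_{2N}$ on the first axis.
The divided-difference weights $1/\prod_{i'\ne i}(t_i-t_{i'})$ alternate in sign and annihilate all polynomials of degree at most $2N-2$.
With their absolute values as weights, the odd-indexed and the even-indexed points have the same pooled feature.
As $N\ge2$, the $t_i$ can be chosen so that these two sets have different diameters.
\end{proof}

\subsection{Layers and Invariant Operators}
\begin{proof}[Proof of Proposition~\ref{prop:layers}]
(a) Since $\cI_\lambda\subseteq\cI_\mu$, the stated maps are well defined, and they commute with $\Tm$ and $\Vm$.
If $\Psi$ is linear and equivariant, then $\Psi\Phi_\lambda=w\Phi_\mu$ for some $w$ by Theorem~\ref{thm:rep}(a).
This determines $\Psi$, because the values of $\Phi_\lambda$ span $\cA_\lambda$.

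(b) The product commutes with $\Vm(\Rb)$, and a translation multiplies it by $e^{\xv^\top\tv}e^{\xv^\top\tv}e^{-\xv^\top\tv}=e^{\xv^\top\tv}$.

(c) Comparing terms of degree at most one shows that $\Qm_\lambda(\Rb,\tv)$ fixes $u_0$ and sends $\bar\x$ to $\Rb\bar\x+\tv$.
It therefore sends $u^\circ$ to $\Tm(-\Rb\bar\x)\Vm(\Rb)u=\Vm(\Rb)u^\circ$.
The stated maps are equivariant because $\Tm(\Rb\bar\x+\tv)\Vm(\Rb)=\Qm_\mu(\Rb,\tv)\Tm(\bar\x)$ on $\cA_\mu$.
Conversely, an equivariant $\Psi$ satisfies $\Psi(u)=\Tm(\bar\x(u))\Psi(u^\circ)$, so we can take $\psi=\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $\Phi_\lambda$ be $N$-complete.
By the preceding proof, the continuous map $I(\cX):=J(\Phi_\lambda(\cX)^\circ)$ is $\E(n)$-invariant.
If $I(\cX)=I(\cY)$, then $\Phi_\lambda(\cY)^\circ=\Vm(\Rb)\Phi_\lambda(\cX)^\circ$ for some $\Rb\in\Og(n)$.
Hence $\Phi_\lambda(\cY)=\Qm_\lambda(g)\Phi_\lambda(\cX)=\Phi_\lambda(g\cX)$ for some $g\in\E(n)$, and the clouds are congruent.
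So $I$ separates congruence classes.
The Stone--Weierstrass theorem, applied to the image of a compact set in the space of congruence classes, proves the first claim.

If non-congruent clouds $\cX$ and $\cY$ have the same pooled feature, consider the distance from a cloud to the congruence class of $\cX$, minimised over orderings.
This function is continuous and invariant, and it takes different values at $\cX$ and $\cY$.
Functions of the pooled feature cannot approximate it on $\{\cX,\cY\}$.
\end{proof}

\end{document}
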